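# The Price of the Boundary in Contextual Bandit Convex Optimization with Strongly-Convex and Smooth Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit convex optimization with $\sigma$-strongly-convex and $\beta$-smooth losses, in which the player competes with $N$ experts or context-dependent policies. For a fixed comparator, Ito [2020] obtained the optimal regret when the comparator is at distance $r>0$ from the boundary of the feasible region, and suggested that this assumption may be unnecessary. We show that against experts it is necessary, and we determine exactly what it is worth. In dimension $d$, with $T$ rounds, $\kappa=\beta/\sigma\ge2$, $N\ge d^6$ and $0\le r\le 1/(3\sqrt\beta)$, the minimax regret is

$$\min\Big\{T,\ \ \sqrt{\kappa dT\log N}+\frac{d\log N}{\sigma r^2},\ \ d^{3/4}\sqrt{\kappa T\log N},\ \ d\sqrt{T\log N}\Big\}$$

up to logarithmic factors in $d$ and $T$. Well-conditioned losses are therefore as easy as linear losses away from the boundary, and harder by a factor of $d^{1/4}$ in general. The exponent $3/4$ is attained by playing the average of about $\kappa\sqrt d$ sampled recommendations. The lower bound holds for i.i.d. contexts and losses with an expert that is always optimal, and the gap persists on a single polytope as $T\to\infty$.

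## 1 Introduction

In bandit convex optimization (BCO), a player repeatedly picks an action $a_t$ from a convex set $\mathcal K\subseteq\mathbb R^d$ and sees only the value $f_t(a_t)$ of an unknown convex loss. When side information is available, the natural benchmark is the best of $N$ policies that map contexts to actions. Equivalently, $N$ experts recommend points $y_{t,1},\dots,y_{t,N}\in\mathcal K$ in each round, and the regret is

$$R_T=\sum_{t=1}^T f_t(a_t)-\min_{i\in[N]}\sum_{t=1}^T f_t(y_{t,i}).$$

For linear losses, regret $O(\sqrt{dT\log N})$ is achievable whatever the shape of $\mathcal K$ [Bubeck et al., 2012].

A recurring question about strongly-convex and smooth losses is whether constraints make them harder than linear ones. The difficulty is that a gradient estimate needs room for a perturbation, and near the boundary there is little room. Against fixed actions at distance $r$ from the boundary, Ito [2020] proved the bound $\tilde O(d\sqrt{\kappa T}+d^2/(\sigma r^2))$. Its leading term matches the linear rate when $\kappa=O(1)$. He also proposed a conjecture on truncated normal distributions that would remove the assumption on $r$. This suggests that the boundary obstructs only the analysis.

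We show that against experts the boundary has a polynomial cost. Our contribution is a characterization of the minimax regret in all six parameters $d,T,N,\sigma,\beta,r$. It has three consequences.

(i) Without a margin, the optimal rate for $2\le\kappa\le\sqrt d$ is $d^{3/4}\sqrt{\kappa T\log N}$. It stops growing with the condition number at $\kappa\approx\sqrt d$.

(ii) With a fixed margin and a long horizon, the optimal rate for $2\le\kappa\le d$ is $\sqrt{\kappa dT\log N}$.

(iii) Between these regimes the regret is $d\log N/(\sigma r^2)$. For $\log N\approx d$, the logarithm of the size of a net, this is the additive term in Ito's bound. Against experts, no algorithm avoids it.

**Table 1:** Regret against $N$ experts, ignoring logarithmic factors in $d$ and $T$.

| Reference | Regret | Notes |
|---|---|---|
| Bubeck et al. [2012] | $O(\sqrt{dT\log N})$ | Linear losses. |
| Lattimore [2020] | $O(d^2\sqrt{T\log N})$ | Convex losses. The rate corresponding to his information-ratio bound. |
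| This work | $\Theta(\sqrt{\kappa dT\log N})$ | Fixed small $r>0$, $2\le\kappa\le d$, large $T$. |
| This work | $\Theta(d^{3/4}\sqrt{\kappa T\log N})$ | $r=0$, $2\le\kappa\le\sqrt d$, whenever this is at most $T$. |

The upper bound rests on averaging. The average of $m$ sampled recommendations is always feasible, and each sample moves it by a step of size $1/m$. Regressing the observed loss on the samples gives a loss estimate with variance about $md$. Its bias is about $\kappa\sqrt d/m$ times the gain that strong convexity provides, so $m\approx\kappa\sqrt d$ suffices.

The lower bound uses squared distances to translates of a random polytope. At typical points of the polytope, the gradient of such a function is close to a hidden unit vector, yet its values reveal very little about that vector.

## 2 Related Work

Strongly-convex and smooth BCO against a fixed action was studied by Agarwal et al. [2010], Hazan and Levy [2014] and Ito [2020]. For general convex losses, Bakhtiari et al. [2026] and He and Zhang [2026] obtain regret $\tilde O(d^{3/2}\sqrt T)$, and Rajaraman and Han [2026] prove a stochastic lower bound of order $d^{4/3}\sqrt T$. These results also concern a fixed comparator.

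Bandits with expert advice go back to Auer et al. [2002]. For convex losses, bounds against general classes follow from bounds on the information ratio or the decision-estimation coefficient. An upper bound of order $d^4$ on these quantities is given by Lattimore [2020] and Foster et al. [2021]. Bakhtiari et al. [2025] show that the information ratio can be of order $d^2$, up to logarithms, when the condition number is unrestricted.

For strongly-convex and smooth losses that vary continuously with the context, Li et al. [2019] assume interior minimizers. Akhavan et al. [2024] remove that assumption and obtain the optimal exponent of $T$. We know of no earlier regret lower bound showing that the assumption affects the dependence on $d$.

Several of our tools are borrowed.

- Spherical gradient estimates are due to Flaxman et al. [2005].
- Optimistic and logarithmically transformed estimates appear in Auer et al. [2002] and Audibert and Bubeck [2010].
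- Lemma 2 is a regularized form of the outlier removal of Dunagan and Vempala [2004].
- The Gaussian scheme uses a quadratic surrogate of the kind developed by Lattimore and György [2023] and Bakhtiari et al. [2026], following Bubeck et al. [2017].
- Planting a hidden minimizer in a convex function is in the spirit of Bakhtiari et al. [2025].
- Placing independent hard problems in different contexts follows Agarwal et al. [2012].

## 3 Problem Setting and Assumption

The feasible region $\mathcal K\subseteq\mathbb R^d$ is compact and convex with nonempty interior. In round $t$, the environment chooses recommendations $y_{t,1},\dots,y_{t,N}\in\mathcal K$ and a differentiable loss $f_t:\mathcal K\to[-1,1]$. These may depend on all earlier rounds. The player sees the recommendations, chooses $a_t\in\mathcal K$ at random, and observes $f_t(a_t)$.

We write $\|\cdot\|$ for the Euclidean norm, and assume that for all $x,y\in\mathcal K$,

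$$\frac\sigma2\|y-x\|^2\le f_t(y)-f_t(x)-\nabla f_t(x)^\top(y-x)\le\frac\beta2\|y-x\|^2. \tag{1}$$

Following Ito [2020], call a point *$r$-interior* if the ball of radius $r$ around it lies in $\mathcal K$. We assume that every recommendation is $r$-interior. The case $r=0$ imposes no restriction, and we then read $1/r^2$ as $\infty$. The player knows $T$, $N\ge2$, $\sigma$, $\beta$ and $r$. The minimax regret is

$$\mathfrak R=\sup_{\mathcal K}\ \inf_{\text{player}}\ \sup_{\text{environment}}\ \mathbf E[R_T].$$

Applying (1) at the midpoint of $x$ and $y$ gives

$$\sigma\|x-y\|^2\le16\qquad(x,y\in\mathcal K). \tag{2}$$

The symbols $c$, $C$, $O(\cdot)$ and $\Omega(\cdot)$ involve only absolute constants.

## 4 Algorithm

### 4.1 Preliminary

**Lemma 1.** *Let $f$ satisfy (1). Let $a,a'$ be random points of $\mathcal K$ with common mean $\mu$, and suppose that $\mathbf E\|a-\mu\|^2$ and $\mathbf E\|a'-\mu\|^2$ are at most $s^2$. Then for all $y\in\mathcal K$,*

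$$\mathbf Ef(a)+\mathbf E[\nabla f(a')]^\top(y-\mu)+\frac\sigma2\|y-\mu\|^2\le f(y)+\beta s^2 .$$

*Proof.* Expand around $a'$, using the lower bound in (1) for $f(y)$ and the upper bound for $f(\mu)$. This gives

$$f(y)-f(\mu)\ge\nabla f(a')^\top(y-\mu)+\frac\sigma2\|y-a'\|^2-\frac\beta2\|a'-\mu\|^2 .$$

Take expectations, and use $\mathbf E\|y-a'\|^2\ge\|y-\mu\|^2$ and $\mathbf Ef(a)\le f(\mu)+\beta s^2/2$. □

**Regular distributions.** Fix

$$d_1=d+1,\qquad\gamma=\frac1{2T},\qquad D=16d_1\log(3d_1/\gamma).$$

For a finitely supported distribution $p$ with mean $\mu$ and covariance $\Sigma$, let $z(y)=\Sigma^{-1/2}(y-\mu)$. This is computed in the affine hull of the support, whose dimension we denote by $d'$.

We call $p$ *regular* if $\|z(y)\|^2\le D$ on its support. Equivalently, $(\xi(y)-\mathbf E_p\xi)^2\le D\operatorname{Var}_p\xi$ on the support for every linear functional $\xi$.

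Given recommendations $y_1,\dots,y_N$, there is a distribution $\pi$ on them such that

$$\psi(y_i)^2\le2d_1\,\mathbf E_\pi\psi^2\qquad\text{for all $i$ and all affine $\psi$.} \tag{3}$$

Kiefer and Wolfowitz [1960] prove this with $d_1$ in place of $2d_1$. The version (3) can be computed in polynomial time [Khachiyan, 1996].

Let $q$ be a positive probability vector on $[N]$. For nonempty $S\subseteq[N]$, let $p_S$ be the law of $(1-\gamma)Y+\gamma U$. Here $Y$ is the recommendation of an expert drawn from $q$ conditioned on $S$, and $U\sim\pi$ is independent of $Y$.

**Lemma 2.** *Every nonempty $S\subseteq[N]$ has a subset $S'$ such that $q(S')\ge q(S)/2$ and $p_{S'}$ is regular.*

*Proof.* Normalize so that $q(S)=1$. Put $\tilde y_i=(1,y_i)$ and work in the span of these vectors. Define

$$M_\pi=\mathbf E_\pi[\tilde y\tilde y^\top],\qquad M_A=\sum_{i\in A}q_i\tilde y_i\tilde y_i^\top+\frac{\gamma^2}{3d_1}M_\pi\quad(A\subseteq S).$$

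By (3), $\frac{\gamma^2}{3d_1}M_\pi\preceq M_A\preceq3d_1M_\pi$. Hence $\log\det M_A$ stays in an interval of length at most $2d_1\log(3d_1/\gamma)=D/8$.

Start from $A=S$. While some $i\in A$ has $\tilde y_i^\top M_A^{-1}\tilde y_i>D/4$, delete it. A deletion multiplies the determinant by $1-q_i\tilde y_i^\top M_A^{-1}\tilde y_i\le e^{-q_iD/4}$. The total deleted mass is therefore at most $1/2$. Let $S'$ be the final set, and let $Y,U$ be as in the definition of $p_{S'}$.

Fix a linear $\xi$ and put $\psi=\xi-\mathbf E\xi(Y)$. By (3),

$$(\xi(y_j)-\mathbf E\xi(U))^2\le2d_1\operatorname{Var}\xi(U)\qquad(j\in[N]),$$

and so $\mathbf E\psi(U)^2\le3d_1\operatorname{Var}\xi(U)$. The stopping condition then gives

$$(\xi(y_i)-\mathbf E\xi(Y))^2\le\frac D4\big(\operatorname{Var}\xi(Y)+\gamma^2\operatorname{Var}\xi(U)\big)\qquad(i\in S').$$

The variance of $\xi$ under $p_{S'}$ is $s^2=(1-\gamma)^2\operatorname{Var}\xi(Y)+\gamma^2\operatorname{Var}\xi(U)$. By the last two displays, each of $(1-\gamma)\xi(Y)$ and $\gamma\xi(U)$ is always within $s\sqrt D/2$ of its mean. □

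### 4.2 Multiplicative Weight Update

---

**Algorithm 1** Multiplicative weight update for BCO with expert advice

**Require:** learning rate $\eta>0$ and an exploration rule.

1. Set $W_{1,i}=1$ for $i\in[N]$.
2. For $t=1,\dots,T$:
   - Receive the recommendations and set $q_{t,i}=W_{t,i}/\sum_jW_{t,j}$.
   - Use the exploration rule to play $a_t$ and form estimates $\hat\ell_{t,1},\dots,\hat\ell_{t,N}$.
   - Set $W_{t+1,i}=W_{t,i}/(1+\eta\hat\ell_{t,i})$.

---

We drop the index $t$ when describing a single round.

**Spherical rule.** Let $\mu=\sum_iq_iy_i$ and $\rho=\sqrt{8\eta d/\sigma}$, and suppose that $\rho\le r$. Draw $u$ uniformly from the unit sphere, play $a=\mu+\rho u$, and set

$$\hat\ell_i=f(a)+\frac\sigma2\|y_i-\mu\|^2+\frac d\rho f(a)\,u^\top(y_i-\mu). \tag{4}$$

The action is feasible because $\mu$ is $r$-interior.

### 4.3 Exploration without a Margin

A *local scheme with parameter $V\ge1$* takes a regular distribution $p$ on $\mathcal K$. It plays a random $a\in\mathcal K$ and returns an estimate $\hat\ell(y)$ for each $y$ in the support of $p$. For every admissible $f$, it must satisfy

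$$\mathbf E\hat\ell(y)\le f(y)+\frac1T,\qquad \mathbf E\,\mathbf E_{y\sim p}\hat\ell(y)\ge\mathbf Ef(a),\qquad \mathbf E\hat\ell(y)^2\le V,\qquad|\hat\ell(y)|\le V. \tag{5}$$

**Layered rule.** Put $\theta=4\eta V$. While the unassigned experts have mass greater than $\theta$, apply Lemma 2 to them and make the resulting subset a new layer. This produces layers $S_1,\dots,S_J$ and a remainder $S_0$.

Draw $j\in\{0,\dots,J\}$ with probability $q(S_j)$. If $j=0$, play $y_1$. Otherwise run the local scheme on $p_{S_j}$. Set

$$\hat\ell_i=\begin{cases}-1& i\in S_0,\\[2pt] \mathbf E_{U\sim\pi}\big[\hat\ell((1-\gamma)y_i+\gamma U)\big]\big/q(S_j)& i\in S_j,\ j\ge1,\\[2pt] 0&\text{otherwise.}\end{cases}$$

We use two local schemes. The first gives the exponent $3/4$.

**Averaging scheme.** Let $m=\lceil\kappa(2+\sqrt D)\rceil$ and $k(y,y')=z(y)^\top z(y')$. Draw $Y_1,\dots,Y_m$ independently from $p$ and play $a=\frac1m\sum_jY_j$. Set

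$$\hat\ell(y)=f(a)\Big(1+\sum_{j=1}^mk(y,Y_j)\Big)+\frac\sigma2\|y-\mu\|^2-b(y),$$

$$b(y)=\frac\beta{2m}\,\mathbf E_{Y\sim p}\Big[\|Y-\mu\|^2\big(2+|k(y,Y)|\big)\Big].$$

**Gaussian scheme.** This scheme is needed only for $\kappa>\sqrt d$. Let $\Lambda=\log(C_1DT)$ for a large constant $C_1$, and let $m=2^{10}D\Lambda$. Draw $\zeta\sim\mathcal N(0,I_{d'})$. Writing $s_-=\max\{-s,0\}$, let $\mathcal E$ be the event

$$\|\zeta\|^2\le m\quad\text{and}\quad\mathbf E_{Y\sim p}\Big(\frac12+\frac{2\zeta^\top z(Y)}{\sqrt m}\Big)_-\le\frac1{2(D+1)} .$$

On $\mathcal E$, play $a=\mu+\Sigma^{1/2}\zeta/\sqrt m$ and set $\hat\ell(y)=f(a)\,w(z(y))$, where

$$w(z)=1+\sqrt m\,z^\top\zeta+2\big((z^\top\zeta)^2-\|z\|^2-\|\zeta\|^2+d'\big).$$

Otherwise play $\mu$ and set $\hat\ell(y)=f(\mu)$.

None of these rules queries $\mathcal K$. Each round takes a number of real operations polynomial in $N$, $d$, $\kappa$ and $\log T$.

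## 5 Regret Analysis

### 5.1 Main Results

**Theorem 1.** *For a suitable $\eta$, Algorithm 1 satisfies the following bounds whenever they are below the trivial bound $2T$.*

*(a) With the spherical rule and $r>0$,*
$$\mathbf E[R_T]=O\Big(\sqrt{\kappa dT\log N}+\frac{d\log N}{\sigma r^2}\Big).$$

*(b) With the layered rule and the averaging scheme,*
$$\mathbf E[R_T]=O\big(d^{3/4}\sqrt{\kappa T\log N}\,\log^{5/4}(2dT)\big).$$

*(c) With the layered rule and the Gaussian scheme,*
$$\mathbf E[R_T]=O\big(d\sqrt{T\log N}\,\log^{2}(2dT)\big).$$

The best of these bounds is nearly optimal. Define

$$\Phi=\min\Big\{T,\ \sqrt{\kappa dT\log N}+\frac{d\log N}{\sigma r^2},\ d^{3/4}\sqrt{\kappa T\log N},\ d\sqrt{T\log N}\Big\}.$$

**Theorem 2.** *There is an absolute constant $d_0$ such that the following holds. Let $d\ge d_0$, $\kappa\ge2$, $N\ge d^6$, $T\ge1$ and $0\le r\le1/(3\sqrt\beta)$. Then there is a feasible region on which every player, against some environment, has*

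$$\mathbf E[R_T]\ge c\,\Phi/\log^2d .$$

*In this environment the recommendations and losses are i.i.d. across rounds, and one expert recommends the minimizer of $f_t$ in every round.*

**Corollary 1.** *Under the assumptions of Theorem 2,*

$$c\,\Phi/\log^2d\ \le\ \mathfrak R\ \le\ C\,\Phi\log^2(2dT).$$

The upper limit on $r$ hides no transition of $\Phi$: at $r=1/(3\sqrt\beta)$, the term containing $r$ already changes $\Phi$ by at most a constant factor.

### 5.2 Proof of Theorem 1

**Lemma 3.** *Suppose that in every round, conditionally on the past and on the environment's current choices,*

$$|\eta\hat\ell_i|\le\frac12,\qquad\mathbf E\hat\ell_i\le f(y_i)+\varepsilon,\qquad\mathbf Ef(a)\le\mathbf E\sum_iq_i(\hat\ell_i-2\eta\hat\ell_i^2)+\varepsilon. \tag{6}$$

*Then $\mathbf E[R_T]\le2(\log N)/\eta+2\varepsilon T$.*

*Proof.* Let $Z_t=\sum_iW_{t,i}$. For $|s|\le1/2$ we have $1/(1+s)\le1-s+2s^2$. Therefore

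$$\log(Z_{t+1}/Z_t)\le-\eta\sum_iq_{t,i}(\hat\ell_{t,i}-2\eta\hat\ell_{t,i}^2),$$

and summing gives

$$\mathbf E\log Z_{T+1}\le\log N-\eta\,\mathbf E\sum_tf_t(a_t)+\eta\varepsilon T .$$

Let $X_i=\prod_t(1+\eta\hat\ell_{t,i})e^{-\eta(f_t(y_{t,i})+\varepsilon)}$. Each factor is positive and has conditional mean at most one, so $\mathbf EX_i\le1$. Since $Z_{T+1}\ge W_{T+1,i}$ for every $i$,

$$\log Z_{T+1}\ge-\log\sum_jX_j-\eta\min_i\sum_tf_t(y_{t,i})-\eta\varepsilon T .$$

Jensen's inequality gives $\mathbf E\log\sum_jX_j\le\log N$. Comparing the two bounds on $\log Z_{T+1}$ proves the lemma. □

*Proof of Theorem 1(a).* Take

$$\eta=\min\Big\{\sqrt{\frac{\log N}{\kappa dT}},\ \frac{\sigma r^2}{8d},\ \frac1{64d}\Big\}.$$

By (2), the first two terms of (4) sum to at most $9$ in absolute value, and the third is at most $\sqrt{2d/\eta}$ in absolute value. Hence $|\eta\hat\ell_i|\le1/2$.

By the divergence theorem, $\mathbf E[(d/\rho)f(a)u]=\mathbf E\nabla f(a')$, where $a'$ is uniform on the ball of radius $\rho$ around $\mu$. Lemma 1 gives $\mathbf E\hat\ell_i\le f(y_i)+\beta\rho^2=f(y_i)+8\eta\kappa d$.

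With $s^2=\sum_iq_i\|y_i-\mu\|^2$, we also have

$$\sum_iq_i\hat\ell_i=f(a)+\frac{\sigma s^2}2,\qquad 2\eta\,\mathbf E\sum_iq_i\hat\ell_i^2\le324\eta+\frac{4\eta ds^2}{\rho^2}=324\eta+\frac{\sigma s^2}2 .$$

Thus (6) holds with $\varepsilon=324\eta\kappa d$. Lemma 3 gives the claim. The resulting term $d\log N$ is absorbed because (2) implies $\sigma r^2\le4$. □

**Lemma 4.** *Given a local scheme with parameter $V$, the layered rule achieves regret $O(\sqrt{VT\log N\log(2T)})$.*

*Proof.* Take $\eta=\sqrt{\log N/(VT\log(2T))}$. If $\eta V>1/8$, the trivial bound $2T$ suffices. Otherwise $1/T\le\theta\le1/2$. Each layer takes at least half of the unassigned mass, so

$$J\le1+\log_2T,\qquad q(S_0)\le\theta,\qquad q(S_j)\ge\theta/2\quad(j\ge1).$$

We check (6) using (5). First, $|\eta\hat\ell_i|\le2\eta V/\theta=1/2$.

Second, convexity gives $f((1-\gamma)y_i+\gamma U)\le f(y_i)+2\gamma$. Hence $\mathbf E\hat\ell_i\le f(y_i)+2/T$ for $i\notin S_0$, and this is immediate for $i\in S_0$.

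Third, by the definition of $p_{S_j}$,

$$\mathbf E\sum_iq_i\hat\ell_i\ge\sum_{j\ge1}q(S_j)\,\mathbf E[f(a)\mid j]-q(S_0)\ge\mathbf Ef(a)-2\theta .$$

For $i\in S_j$ with $j\ge1$, Jensen's inequality gives $\mathbf E\hat\ell_i^2\le V/q(S_j)$. Hence $\mathbf E\sum_iq_i\hat\ell_i^2\le JV+1$.

So (6) holds with $\varepsilon=O(\eta V\log(2T)+1/T)$, and Lemma 3 applies. □

**Lemma 5.** *The averaging scheme satisfies (5) with $V=O(\kappa D^{3/2})$.*

*Proof.* Let $s^2=\mathbf E_p\|Y-\mu\|^2$ and $a'=(\mu+Y_2+\dots+Y_m)/m$. The point $a'$ lies in $\mathcal K$ and is independent of $Y_1$. By (1),

$$f(a)=f(a')+\frac1m\nabla f(a')^\top(Y_1-\mu)+e,\qquad0\le e\le\frac\beta{2m^2}\|Y_1-\mu\|^2 .$$

We have $\mathbf Ek(y,Y_1)=0$ and $\mathbf E[(Y_1-\mu)k(y,Y_1)]=y-\mu$. By symmetry among the samples,

$$\begin{aligned}\mathbf E\Big[f(a)\sum_jk(y,Y_j)\Big]&=m\,\mathbf E[f(a)k(y,Y_1)]\\&\le\mathbf E[\nabla f(a')]^\top(y-\mu)+\frac\beta{2m}\mathbf E\big[\|Y_1-\mu\|^2|k(y,Y_1)|\big].\end{aligned}$$

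Both $a$ and $a'$ have mean $\mu$ and mean squared deviation at most $s^2/m$. Lemma 1 and the definition of $b$ now give $\mathbf E\hat\ell(y)\le f(y)$.

For $y'$ in the support, $\mathbf E_{y\sim p}|k(y,y')|\le\|z(y')\|\le\sqrt D$. Therefore

$$\mathbf E_{y\sim p}\hat\ell(y)=f(a)+\frac{\sigma s^2}2-\mathbf E_{y\sim p}b(y)\ge f(a)+\frac{\sigma s^2}2-\frac{\beta s^2(2+\sqrt D)}{2m}\ge f(a).$$

Finally, $|k|\le D$ and $\mathbf E(1+\sum_jk(y,Y_j))^2=1+m\|z(y)\|^2\le1+mD$. By (2), $\frac\sigma2\|y-\mu\|^2\le8$ and $0\le b(y)\le8\sqrt D$. The last two conditions in (5) thus hold with $V=O(mD)$. □

**Lemma 6.** *The Gaussian scheme plays feasible actions and satisfies (5) with $V=O(D^2\Lambda)$.*

This lemma is proved in Section 8.1. Parts (b) and (c) of Theorem 1 follow from Lemmas 4–6, since $D=O(d\log(2dT))$. □

### 5.3 Proof of Theorem 2

Set

$$n=d^6,\qquad\tau=13\sqrt{\frac{\log d}d},\qquad L=\min\Big\{\frac{3\kappa}{16},\frac1{36\tau}\Big\},\qquad\omega=\sqrt{\frac{2\tau}L}.$$

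Take $d_0$ large enough that $\tau\le1/24$. Then $3/8\le L\le\sqrt d$ and $\tau\le\omega\le1$.

**The polytope.** Given unit vectors $v_1,\dots,v_n$, let $P=\operatorname{conv}\{0,v_1,\dots,v_n\}$. For $S\subseteq[n]$, let $P_{-S}$ be the same convex hull with the vectors $v_j$, $j\in S$, left out. Define

$$G^{S,\rho}(x,v)=\min\Big\{\frac L2\|x-z\|^2-v^\top(x-z)\ :\ z\in P_{-S},\ \|x-z\|\le\rho\Big\}.$$

When the constraint set is nonempty, this function is $\rho$-Lipschitz in $v$.

Fix a $d^{-2}$-net $\mathcal X$ of the ball of radius $2$, with $|\mathcal X|\le(5d^2)^d$. Call a set $S$ of size $d^3$ *good* if the following holds for every $x\in\mathcal X$ and every positive multiple $\rho\le4$ of $\omega$ with a nonempty constraint set: all but at most $d$ of the numbers $G^{S,\rho}(x,v_i)$, $i\in S$, lie in one interval of length $\tau\rho$.

**Lemma 7.** *There are unit vectors $v_1,\dots,v_n$ spanning $\mathbb R^d$ such that:*

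*(a) $|v_i^\top v_j|\le\tau$ for $i\ne j$;*

*(b) for every $x\in\mathbb R^d$, $|v_i^\top x|\le\tau\|x\|$ for all but at most $d$ indices $i$;*

*(c) all but at most a fraction $d^{-2}$ of the sets of size $d^3$ are good.*

*Proof.* Draw the vectors independently and uniformly from the sphere. They span $\mathbb R^d$ almost surely. Lévy's inequality [Milman and Schechtman, 1986] states that a $1$-Lipschitz function on the sphere deviates from its median by more than $s$ with probability at most $2e^{-ds^2/4}$, for $d\ge4$. At $s=\tau/2$ this probability is at most $d^{-10}$.

Property (a) fails with probability at most $2n^2d^{-42}$.

For (b), take a $1/d$-net of the sphere with at most $(3d)^d$ points. For a net point $x$, the probability that $d$ indices satisfy $|v_i^\top x|>\tau/2$ is at most $(nd^{-10})^d=d^{-4d}$. Since $1/d\le\tau/2$, property (b) fails with probability $o(1)$.

For (c), fix $S$ and condition on the vectors outside $S$. The functions $G^{S,\rho}(x,\cdot)$ are then fixed, and there are at most $d$ values of $\rho$. The same union bound shows that $S$ fails to be good with probability at most $d(5d^2)^d(d^3d^{-10})^d\le d^{-3}$. By Markov's inequality, (c) fails with probability at most $1/d$. □

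**The losses.** Fix such vectors and let $\delta(x)$ be the distance from $x$ to $P$. Define

$$G_i(x)=\min_{z\in P}\Big\{\frac L2\|x-z\|^2-v_i^\top(x-z)\Big\}=\frac L2\,\delta\Big(x-\frac{v_i}L\Big)^2-\frac1{2L},$$

$$Q_i(x)=L\|x-v_i\|^2-\frac34v_i^\top x-\frac18 .$$

Let $\phi_i$ be the largest convex function on $\mathbb R^d$ below both $G_i$ and $Q_i$, and put

$$F_i(x)=\phi_i(x)+\frac38\|x\|^2+\Big(\frac{3\kappa}{16}-L\Big)\delta(x)^2 .$$

The function $G_i$ hides the index $i$, and $Q_i$ plants a minimizer at $v_i$. The last term charges the player for leaving $P$. We write $\operatorname{Var}_i$ for the variance over a uniformly random $i\in[n]$.

**Lemma 8.** *For every $x\in\mathbb R^d$:*

*(a) each $F_i$ is $\frac34$-strongly convex and $\frac34\kappa$-smooth, and $-\frac12=F_i(v_i)\le F_i(x)\le2+\kappa\delta(x)^2$;*

*(b) $F_i(x)-F_i(v_i)\ge(1+\kappa\delta(x)^2)/16$ for all but at most $2d$ indices $i$;*

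*(c) $\operatorname{Var}_iF_i(x)\le C\tau^2(\delta(x)^2+\omega^2)$.*

Part (c) is the source of the exponent. For $x\in P$ and $\kappa=O(1)$, it bounds the variance by $\tilde O(d^{-3/2})$. The linear losses $-v_i^\top x$ have variance about $1/d$ at a vertex.

*Proof.* We abbreviate $\delta=\delta(x)$.

*Part (a).* The convex conjugates are

$$G_i^*(g)=\frac{\|g+v_i\|^2}{2L}+\max_{z\in P}g^\top z,\qquad Q_i^*(g)=\frac{\|g+\frac34v_i\|^2}{4L}+\Big(g+\frac34v_i\Big)^{\!\top}v_i+\frac18 .$$

Their maximum is $\phi_i^*$. It is $\frac1{2L}$-strongly convex, so $\phi_i$ is $2L$-smooth. The function $\delta(\cdot)^2$ is convex and $2$-smooth. Hence $F_i$ is $\frac34$-strongly convex, with smoothness at most $\frac34+\frac38\kappa\le\frac34\kappa$.

By Lemma 7(a), $v_i^\top z\ge-\tau$ on $P$. At $g=-\frac34v_i$ this gives $G_i^*(g)\le\frac1{32L}+\tau\le\frac18=Q_i^*(g)$. Thus $\phi_i(x)\ge-\frac34v_i^\top x-\frac18$. Equality holds at $v_i$, because $\phi_i\le Q_i$. It follows that $F_i(v_i)=-\frac12$ and $F_i(x)\ge-\frac12+\frac38\|x-v_i\|^2$.

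Since $G_i(x)\le\frac L2\delta^2+\delta$ and $\|x\|\le1+\delta$,

$$F_i(x)\le\frac{3\kappa}{16}\delta^2+\delta+\frac38(1+\delta)^2\le2+\kappa\delta^2 .$$

For later use, taking $z=v_i$ in the definition of $G_i$ shows that $G_i-Q_i\le\frac78+\frac1{32L}\le1$. Therefore

$$G_i-1\le\phi_i\le G_i. \tag{7}$$

*Typical indices.* Let $z_0$ and $z_i$ be the projections of $x$ and $x-v_i/L$ onto $P$, and let $w_i=x-z_i$. The point $z_i$ attains the minimum defining $G_i(x)$, and $\nabla G_i(x)=Lw_i-v_i$.

Call $i$ *typical* for $x$ if $|v_i^\top z_0|\le\tau$ and $|v_i^\top(x-z_0)|\le\tau\delta$. By Lemma 7(b), at most $2d$ indices are not typical.

Projections are firmly nonexpansive, so a typical $i$ satisfies $L\|z_0-z_i\|^2\le v_i^\top(z_0-z_i)\le2\tau$. Consequently,

$$\delta\le\|w_i\|\le\delta+\omega,\qquad|v_i^\top w_i|\le\tau(\delta+2),\qquad\Big|G_i(x)-\frac L2\delta^2\Big|\le\tau(\delta+2). \tag{8}$$

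The upper bound on $G_i(x)$ here comes from the choice $z=z_0$.

For such $i$, using $\tau\delta\le\delta^2/4+\tau^2$ and $L\tau\le1/36$, we get $L|v_i^\top w_i|\le\frac L4\|w_i\|^2+\frac1{12}$. At $g=\nabla G_i(x)$, therefore,

$$Q_i^*(g)=\frac L4\|w_i\|^2+\Big(L-\frac18\Big)v_i^\top w_i-\frac18+\frac1{64L}\le\frac L2\|w_i\|^2\le G_i^*(g).$$

The first inequality uses $L\ge3/8$, and the second uses $0\in P$. So the tangent plane of $G_i$ at $x$ lies below $Q_i$, and

$$\phi_i(x)=G_i(x)\quad\text{for typical }i. \tag{9}$$

*Part (b).* By (8), (9) and $L\le3\kappa/16$, a typical $i$ satisfies

$$F_i(x)\ge\frac{3\kappa}{32}\delta^2-\tau(\delta+2)\ge\frac\kappa{16}\delta^2-\frac14 .$$

Together with $F_i(v_i)=-\frac12$, this proves (b).

*Part (c).* Since $\tau^2\omega^2\ge d^{-2}$, additive errors of $O(d^{-2})$ in the variance are harmless. By (7) and (9), it is enough to bound $\operatorname{Var}_iG_i(x)$.

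Suppose first that $\delta\ge1$. Then $|G_i(x)-\frac L2\delta^2|$ is at most $3\tau\delta$ for typical $i$. For every $i$, it is at most $\max_{z\in P}\|x-z\|\le3\delta$. This proves the claim in this case.

If $\delta<1$, then $\|x\|\le2$. On this ball each $G_i$ is $(3L+1)$-Lipschitz. Moving $x$ to the net changes $G_i(x)$ by $O(d^{-3/2})$ and $\delta$ by at most $d^{-2}$. We may thus assume $x\in\mathcal X$, so that $\delta\le2$. Let $\rho$ be a multiple of $\omega$ in $[\delta+\omega,\delta+2\omega]$.

We cannot apply concentration directly, because $P$ depends on the vectors $v_i$. We remove this dependence by subsampling.

By Carathéodory's theorem, $z_i$ is a convex combination, with positive weights, of at most $d+1$ of the points $0,v_1,\dots,v_n$. Let $A_i$ be the set of indices of the $v_j$ that are used. Every point used minimizes $z\mapsto(v_i-Lw_i)^\top z$ over $P$, because $z_i$ does. For typical $i$, this functional vanishes at $0$, while by (8) its value at $v_i$ is at least $1-4L\tau>0$. Hence $i\notin A_i$.

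Now draw a uniformly random set $S$ of size $d^3$, and then two distinct uniformly random elements $i,i'\in S$. The pair is uniform among distinct pairs in $[n]$. Consider the following events.

1. $S$ is good.
2. Both $i$ and $i'$ are typical.
3. $S$ is disjoint from $A_i\cup A_{i'}$.
4. Neither index is one of the at most $d$ exceptions for $(S,x,\rho)$.

They hold simultaneously with probability $1-O(d^{-2})$. For the third, note that given a typical $i$, the set $S\setminus\{i\}$ is uniform and meets $A_i$ with probability at most $(d+1)d^3/n$. The fourth costs at most $2d/d^3$.

When all four hold, $z_i$ is feasible in the definition of $G^{S,\rho}(x,v_i)$. Thus $G_i(x)=G^{S,\rho}(x,v_i)$, and likewise for $i'$. Hence $|G_i(x)-G_{i'}(x)|\le\tau\rho$. In all cases this difference is at most $6$. Therefore

$$\operatorname{Var}_iG_i(x)\le\mathbf E\big(G_i(x)-G_{i'}(x)\big)^2\le\tau^2(\delta+2\omega)^2+O(d^{-2}).\qquad\square$$

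**From variance to regret.** Let $\xi_1,\xi_2,\dots$ be independent with density $2\cos^2(\pi s)$ on $[-\frac12,\frac12]$. The next lemma is a change-of-measure argument, proved in Section 8.2.

**Lemma 9.** *Let $F_1,\dots,F_n$ be continuous functions on a compact set $X$, and let $\Delta_i=F_i-\min_XF_i$. Suppose that $\Gamma>0$ and a continuous $h:X\to[\frac1{16},\infty)$ satisfy, for each $x\in X$,*

- *$\Delta_i(x)\ge h(x)$ for all but at most $n/20$ indices $i$;*
- *$\operatorname{Var}_iF_i(x)\le h(x)/\Gamma$.*

*Let $\alpha>0$ and let $i$ be uniformly random. Any player who chooses $x_t\in X$ and observes $\alpha F_i(x_t)+\xi_t$ for $T_0$ rounds has*

$$\mathbf E\sum_{t\le T_0}\Delta_i(x_t)\ge c\min\{T_0,\Gamma/\alpha^2\}.$$

*Proof of Theorem 2.* Let $M=\min\{T,\lfloor\log N/\log n\rfloor\}$ and $T_0=\lfloor T/M\rfloor$. Define $\alpha$ and $\lambda$ by

$$\alpha T=\min\bigg\{\frac T8,\ \max\Big\{\frac{\sqrt{\kappa MT}}\tau,\frac M{\tau^2\sigma r^2}\Big\},\ \frac{\sqrt{\kappa MT}}{\tau^{3/2}},\ \frac{\sqrt{MT}}{\tau^2}\bigg\},\qquad\lambda^2=\frac{3\alpha}{4\sigma}. \tag{10}$$

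Let $\mathcal K$ be the set of points within distance $r$ of $\lambda P$. The experts are the maps $e:[M]\to[n]$, with repetitions added to make $N$ of them. Fix a uniformly random map $e^*$.

In each round a context $j_t$ is drawn uniformly from $[M]$. Expert $e$ recommends the $r$-interior point $\lambda v_{e(j_t)}$, and the loss is

$$f_t(a)=\alpha F_{e^*(j_t)}(a/\lambda)+\xi_t .$$

By Lemma 8(a), $f_t$ satisfies (1), and $e^*$ recommends its minimizer. On $X=\mathcal K/\lambda$ we have $\delta(x)^2\le4\sigma r^2/(3\alpha)$. Hence $|\alpha F_i|\le2\alpha+\frac43\beta r^2\le\frac12$ on $X$, and $|f_t|\le1$.

On $X$ we also have

$$\delta(x)^2\le\min\Big\{\frac{4\sigma r^2}{3\alpha},\frac1\kappa\Big\}\big(1+\kappa\delta(x)^2\big).$$

Moreover, $\omega^2=O(\tau/\kappa+\tau^2)$. By Lemma 8, the hypotheses of Lemma 9 hold with $h=(1+\kappa\delta^2)/16$ and

$$\frac1\Gamma=C\tau^2\Big(\min\Big\{\frac{\sigma r^2}\alpha,\frac1\kappa\Big\}+\frac\tau\kappa+\tau^2\Big).$$

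The last three entries of the minimum in (10) control these three terms in turn, and give $\alpha^2T/(M\Gamma)=O(1)$.

Condition on the sequence of contexts, and consider a context $j$ that occurs at least $T_0$ times. The indices and the noise of the other contexts are independent of $e^*(j)$, so they can be treated as internal randomness of the player. By Lemma 9, context $j$ contributes $\Omega(\alpha T_0)$ to the expected regret against $e^*$. All other contributions are nonnegative.

Each context occurs at least $T_0$ times with probability at least $1/2$, since a binomial median is at least the integer part of the mean. Thus $\mathbf E[R_T]=\Omega(\alpha MT_0)=\Omega(\alpha T)$ on average over $e^*$, and hence for some fixed $e^*$.

If $M=T$, then $\alpha=1/8$. Otherwise $M\ge\log N/(12\log d)$, and substituting the value of $\tau$ in (10) gives $\alpha T\ge c\,\Phi/\log^2d$. □

## 6 Discussion

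**The role of the horizon.** Suppose that $\kappa=O(1)$ and that $r$ is small. After an initial linear phase, the minimax regret grows as $d^{3/4}\sqrt{T\log N}$ until $T\approx\sqrt d\log N/(\sigma r^2)^2$. It then stays near $d\log N/(\sigma r^2)$ while $T$ grows by a factor of $\sqrt d$. Only afterwards does it follow the linear-bandit rate.

**A fixed feasible region.** The region in Theorem 2 depends on $T$. The cost of the boundary is not an artifact of this dependence, because all scales occur near the apex of one pyramid.

**Proposition 1.** *Let $d\ge d_0$, $4\le\kappa\le\sqrt d$, $N\ge d^6$ and $r=0$. There is a polytope in $\mathbb R^{d+1}$, depending only on $d,\sigma,\beta$, on which the minimax regret is at least*

$$c\,d^{3/4}\sqrt{\kappa T\log N}/\log^2d$$

*for all sufficiently large $T$.*

By Theorem 1(a), any fixed positive margin reduces the regret on the same polytope to $O(\sqrt{\kappa dT\log N})$ for large $T$. Neither bound contains a factor $\log T$.

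*Proof.* Let $H=C_2L$ for a large constant $C_2$. Let

$$\mathcal K=\{(x,s):0\le s\le s_0,\ x\in(s/H)P\},$$

where $s_0>0$ is small enough that the diameter is at most $1/(2\sqrt\sigma)$. Take $\alpha$ and $\lambda$ from (10). For large $T$, the pyramid $X=\mathcal K/\lambda$ has height at least $H$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac12]$ and $0$ on $[1,\infty)$. Define

$$\tilde F_i(x,s)=\chi(s/H)\,\phi_i(x)+\tfrac12\big(\|x\|^2+(s-H/2)^2\big).$$

On $X$, the first term is nonzero only where $x\in P$. There $|\phi_i|\le1$ and $\|\nabla\phi_i\|\le1+4L$. The terms of the Hessian that involve derivatives of $\chi$ thus have norm $O(L/H)$, which is at most $\frac14$ for large $C_2$. The gradient of $\tilde F_i$ is Lipschitz, and its Hessian lies almost everywhere between $\frac34I$ and $(\frac54+2L)I\preceq\frac34\kappa I$. Also $|\alpha\tilde F_i|\le\alpha+\frac16\le\frac12$ on $X$.

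Since $\phi_i(0)\le0$ and $\phi_i(v_i)=-\frac78$, convexity gives $\tilde F_i(v_i/2,H/2)\le-\frac5{16}$. At any point of $X$, (8) and (9) give $\tilde F_i\ge-2\tau$ for all but at most $2d$ indices, and Lemma 8(c) gives $\operatorname{Var}_i\tilde F_i\le C\tau^2\omega^2$.

Lemma 9 therefore applies with $h=\frac1{16}$ and $1/\Gamma=O(\tau^2\omega^2)$. Repeat the proof of Theorem 2, with $v_i$ replaced by the minimizer of $\tilde F_i$ on $X$. □

**Relation to Ito's conjecture.** Conjecture 1 of Ito [2020] says that a truncated normal distribution leaves room inside $\mathcal K$ for a random perturbation of nearly its own size. Bizeul and Klartag [2025] prove a closely related Gaussian comparison for log-concave distributions.

Our lower bound contradicts neither that conjecture nor a bound of $\tilde O(d\sqrt T)$ against fixed actions. The distribution of the experts' recommendations need not be log-concave. Theorem 2 shows that for general distributions, no form of exploration can be equally efficient. When $N=d^6$, the construction has a single context. It is then an ordinary stochastic BCO problem whose minimizer is known to lie in a list of polynomial length.

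## 7 Conclusion

We determined, up to logarithmic factors, the minimax regret of strongly-convex and smooth BCO against experts, including its dependence on the condition number and on the distance to the boundary. For well-conditioned losses, constraints raise the exponent of the dimension from $1/2$ to exactly $3/4$.

Three questions remain. The first is the rate for $N<d^6$. The second is whether the logarithmic factors can be removed. The third is whether the rate $d^{3/4}\sqrt{\kappa T\log N}$ can be attained with an optimization oracle for the policy class, since Algorithm 1 keeps one weight per expert.

## References

A. Agarwal, O. Dekel, and L. Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. *COLT*, 2010.

A. Agarwal, M. Dudík, S. Kale, J. Langford, and R. Schapire. Contextual bandit learning with predictable rewards. *AISTATS*, 2012.

A. Akhavan, K. Lounici, M. Pontil, and A. B. Tsybakov. A conversion theorem and minimax optimality for continuum contextual bandits. arXiv:2406.05714, 2024.

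J.-Y. Audibert and S. Bubeck. Regret bounds and minimax policies under partial monitoring. *Journal of Machine Learning Research*, 11, 2010.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

A. Bakhtiari, T. Lattimore, and C. Szepesvári. Thompson sampling for bandit convex optimisation. *COLT*, 2025.

A. Bakhtiari, K. Jamieson, T. Lattimore, and L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.

P. Bizeul and B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511, 2025.

S. Bubeck, N. Cesa-Bianchi, and S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. *COLT*, 2012.

S. Bubeck, Y. T. Lee, and R. Eldan. Kernel-based methods for bandit convex optimization. *STOC*, 2017.

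J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. *Journal of Computer and System Sciences*, 68(2), 2004.

A. Flaxman, A. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.

D. Foster, S. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

E. Hazan and K. Levy. Bandit convex optimization: towards tight bounds. *NeurIPS*, 2014.

L. He and L. Zhang. Efficient algorithms for bandit convex optimization on general convex bodies. arXiv:2612.04942, 2026.

S. Ito. An optimal algorithm for bandit convex optimization with strongly-convex and smooth loss. *AISTATS*, 2020.

L. Khachiyan. Rounding of polytopes in the real number model of computation. *Mathematics of Operations Research*, 21(2), 1996.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12, 1960.

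T. Lattimore. Improved regret for zeroth-order adversarial bandit convex optimisation. *Mathematical Statistics and Learning*, 2(3), 2020.

T. Lattimore and A. György. A second-order method for stochastic bandit convex optimisation. *COLT*, 2023.

W. Li, N. Chen, and L. J. Hong. A dimension-free algorithm for contextual continuum-armed bandits. arXiv preprint, 2019.

V. Milman and G. Schechtman. *Asymptotic Theory of Finite Dimensional Normed Spaces*. Springer, 1986.

N. Rajaraman and Y. Han. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.

## 8 Appendix

### 8.1 Proof of Lemma 6

The case $d'=0$ is immediate. Otherwise identify $x\in\mathbb R^{d'}$ with $\mu+\Sigma^{1/2}x/\sqrt m$. A support point becomes $y=\sqrt m\,z$ with $\|z\|^2\le D$. Under $p$, the vector $z$ has mean zero and identity covariance. Let $\mathcal C$ be the convex hull of the support, which corresponds to a subset of $\mathcal K$.

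**Feasibility.** For a unit vector $u$, let $b$ be the maximum of $u^\top z$ on the support. From $\mathbf E_p[(b-u^\top z)(u^\top z+\sqrt D)]\ge0$ we get $b\ge1/\sqrt D$. Thus $\mathcal C$ contains the centered ball of radius $\sqrt{m/D}\ge2$. In particular, $-y\in D\mathcal C$ for every support point $y$.

Put $\psi(z)=\frac12+2\zeta^\top z/\sqrt m$. Then $\mathbf E_p\psi=\frac12$ and $\mathbf E_p[\psi(z)y]=2\zeta$. Splitting $\psi$ into its positive and negative parts shows that the gauge of $\mathcal C$ at $2\zeta$ is at most $\frac12+(D+1)\mathbf E_p\psi_-$. Hence $2\zeta\in\mathcal C$ on $\mathcal E$, and the action is feasible.

For fixed $z$, the variable $\psi(z)$ is normal with mean $\frac12$ and variance at most $1/(256\Lambda)$. So $\mathbf E_\zeta\psi(z)_-\le e^{-32\Lambda}$. Also $\Pr[\|\zeta\|^2>m]\le2^{d'/2}e^{-m/4}\le e^{-32\Lambda}$. Markov's inequality gives

$$\Pr[\mathcal E^c]\le5De^{-32\Lambda}. \tag{11}$$

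**The last three conditions of (5).** We have $\mathbf E_pw(z)=1$ for every $\zeta$, so $\mathbf E_{y\sim p}\hat\ell(y)=f(a)$. Further,

$$\mathbf E_\zeta w(z)^2=1+m\|z\|^2+8\|zz^\top-I\|_F^2=O(mD),$$

and $|w(z)|=O(mD)$ on $\mathcal E$.

**The first condition of (5).** Let $\bar f(x)=\inf_{x'\in\mathcal C}\{f(x')+2\|x-x'\|\}$. This function is convex and $2$-Lipschitz, and $\bar f\le f$ on $\mathcal C$. The unit ball around any point of $\mathcal C/2$ lies in $\mathcal C$, so $\|\nabla f\|\le2$ on $\mathcal C/2$. Hence $\bar f=f$ on $\mathcal C/2$.

Let $F(x)=\mathbf E\bar f(x+\zeta)$ and $A=\nabla^2F(0)\succeq0$. Gaussian integration by parts gives

$$\mathbf E[\bar f(\zeta)w(z)]=F(0)+\nabla F(0)^\top y+2z^\top Az-2\operatorname{tr}A. \tag{12}$$

We claim that

$$\nabla^2F(x)\preceq2\nabla^2F(x')+2e^{-\Lambda}I\qquad\text{whenever }\|x-x'\|\le\frac1{4\sqrt\Lambda}. \tag{13}$$

Fix a unit vector $u$ and put $g(x)=u^\top\nabla^2F(x)u$. Then $g(x)=\mathbf E[\partial_u\bar f(x+\zeta)\,u^\top\zeta]\le2$. The function $g$ is the Gaussian convolution of the nonnegative measure $\partial_u^2\bar f$. Therefore $g(x)e^{\|x-x'\|^2/2}$ is a mixture of exponentials of affine functions of $x$, and is log-convex.

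Interpolate along the ray from $x'$ through $x$, between the distances $0$ and $\sqrt{2\Lambda}$. With $s=\|x-x'\|/\sqrt{2\Lambda}\le1/(5\Lambda)$,

$$g(x)\le g(x')^{1-s}(2e^\Lambda)^s\le\max\{g(x'),e^{-\Lambda}\}(2e^{2\Lambda})^s\le2\max\{g(x'),e^{-\Lambda}\}.$$

This proves (13).

Put $\nu=8/m$, so that $\|\nu y\|\le1/(4\sqrt\Lambda)$. Take the expectation of the tangent inequality for $\bar f$ at $\nu y+\zeta$:

$$f(y)\ge\bar f(y)\ge F(\nu y)+(1-\nu)\nabla F(\nu y)^\top y-\operatorname{tr}\nabla^2F(\nu y).$$

Convexity and (13) bound the three terms:

$$\begin{aligned}F(\nu y)&\ge F(0)+\nu\nabla F(0)^\top y,\\ \nabla F(\nu y)^\top y&\ge\nabla F(0)^\top y+\nu\big(\tfrac12y^\top Ay-e^{-\Lambda}\|y\|^2\big),\\ \operatorname{tr}\nabla^2F(\nu y)&\le2\operatorname{tr}A+2d'e^{-\Lambda}.\end{aligned}$$

Since $\frac12(1-\nu)\nu\,y^\top Ay\ge2z^\top Az$, the expression (12) is at most $f(y)+10De^{-\Lambda}$.

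Finally, $\hat\ell(y)=\bar f(\zeta)w(z)$ on $\mathcal E$, and $|\bar f(\zeta)|\le1+2\|\zeta\|$. By Hölder's inequality and (11),

$$\big|\mathbf E\hat\ell(y)-\mathbf E[\bar f(\zeta)w(z)]\big|\le\Pr[\mathcal E^c]+\Pr[\mathcal E^c]^{1/4}\|\bar f(\zeta)\|_{L^4}\|w(z)\|_{L^2}=O(D^2\sqrt\Lambda\,e^{-8\Lambda}).$$

For large $C_1$, the two errors sum to at most $1/T$. □

### 8.2 Proof of Lemma 9

We may assume that the player is deterministic. Put

$$\bar F=\frac1n\sum_iF_i,\qquad s_{t,i}=\alpha\big(F_i(x_t)-\bar F(x_t)\big),\qquad B=\min\Big\{\frac{T_0}{16},\frac\Gamma{1000\alpha^2}\Big\}.$$

Let $t^*\le T_0$ be the first round with $\sum_{t\le t^*}h(x_t)\ge B$. Let $\mathcal A_i$ be the event

$$\sum_{t\le t^*}\Delta_i(x_t)\ge\frac B2\qquad\text{and}\qquad\sum_{t<t^*}s_{t,i}^2\le\frac1{100}.$$

This event is determined by the observations made before round $t^*$.

Fix any trajectory. If the first condition fails for $i$, then the rounds with $\Delta_i(x_t)<h(x_t)$ carry more than half of $\sum_{t\le t^*}h(x_t)$. By Markov's inequality, this happens for at most a tenth of the indices. The second sum has average at most $\alpha^2B/\Gamma\le1/1000$ over $i$, so the second condition also fails for at most a tenth of them. If $\mathbb P_0$ is the law of the observations under the feedback $\alpha\bar F(x_t)+\xi_t$, it follows that

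$$\frac1n\sum_i\mathbb P_0(\mathcal A_i)\ge0.8 .$$

Let $\mathbb P_i$ be the true law for index $i$. Let $\mathbb P_i'$ be the law that uses $F_i$ in round $t$ if $\sum_{t'\le t}s_{t',i}^2\le1/100$, and uses $\bar F$ otherwise. On $\mathcal A_i$ these two mechanisms agree before round $t^*$, so $\mathbb P_i(\mathcal A_i)=\mathbb P_i'(\mathcal A_i)$.

The square root of the noise density is absolutely continuous, and its derivative has squared $L^2$ norm $\pi^2$. Hence the Hellinger affinity between the density and its shift by $s$ is at least $1-\pi^2s^2/2\ge1-5s^2$. Along every trajectory, the conditional affinities of $\mathbb P_0$ and $\mathbb P_i'$ therefore have product at least $0.95$.

The affinity of the joint laws is an expectation of this product, taken under the law whose transitions are the normalized geometric means of the two transitions. So it is also at least $0.95$. The total variation distance between $\mathbb P_0$ and $\mathbb P_i'$ is then at most $\sqrt{1-0.95^2}<0.4$.

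Thus $\frac1n\sum_i\mathbb P_i(\mathcal A_i)\ge0.4$. Since $\Delta_i\ge0$, the expected sum of the gaps is at least $B/5$. □
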